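# THE COORDINATION–STABILITY FRONTIER AT EVERY BUDGET AND BEYOND THE CYCLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A randomized policy prescribes each person's probability of an action. Drawing the actions jointly can keep related people together, at the price of more variable totals. The best attainable balance was previously characterized for arbitrary probabilities only on a cycle, only at zero excess disagreement, and only within a factor of 80. We characterize the whole frontier on every weighted cycle within a factor of 14/3, by a convex score. The same score brackets the frontier on every graph, up to an explicit growth parameter. On graphs of bounded treewidth, where that score can fail, a semidefinite score determines the whole frontier within a factor $O(\log n)$ in polynomial time. On planar graphs, approximation within $n^c$ is NP-hard for every $c<1/3$. Thus, unless P = NP, a minor-closed class admits an efficient logarithmic characterization exactly when its treewidth is bounded. All our implementations keep the marginals exactly and stay within the budget.

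## 1 INTRODUCTION

Lotteries and randomized classifiers assign a probability to each individual decision and leave the dependence between decisions to the designer. Shared randomness helps neighbours, such as members of one family, receive the same decision. It also increases the variance of counts and group rates. Anonymous (2026), hereafter the source paper, formalizes this tension as a frontier $K(\varepsilon)$. This is the least worst-case normalized variance attainable when disagreement on a graph may exceed its unavoidable floor by $\varepsilon$.

The main theorem of the source paper concerns one endpoint of the frontier on one graph. On a cycle, it gives a log-odds score $\Psi$ with
$$\Psi/40\le K(0)\le 2\Psi .$$
At positive budgets the source paper finds the order of the frontier for two particular placements of two probabilities. On other graphs it gives a one-sided test and implementations with no optimality guarantee. We know of no stronger characterization. This leaves open what governs the rest of the frontier, how far the score extends, and on which graphs any computable score can work.

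We address these questions in three steps. First, we let the budget lengthen the edges in the log-odds metric. The resulting convex score characterizes the frontier of every weighted cycle at every budget, with constants $1/4$ and $7/6$ (Theorem 1). Second, we extend the comparison to every graph, with constants that depend only on the growth of that metric (Theorem 2). Third, we find the limit of computable scores among minor-closed classes. Bounded treewidth permits a logarithmic approximation at every budget (Theorem 3), whereas planar graphs are hard within a polynomial factor (Theorem 4). Section 4 gives the implementations behind the upper bounds.

## 2 Implementations, excess and stability

We use the model of the source paper. Let $G=(V,E,w)$ have $n$ vertices and positive edge weights of total $W>0$. Fix $\mathbf p\in[0,1]^n$. An *implementation* $P$ is a distribution of $Z\in\{0,1\}^n$ with $\mathbb EZ=\mathbf p$. Write
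$$v_i=p_i(1-p_i),\qquad \sigma_i=\sqrt{v_i},\qquad s^2=\sum_i v_i,\qquad T_a=\sum_i a_i(Z_i-p_i),$$
and assume $s^2>0$.

**Definition 1** (Excess, stability and frontier). For an implementation $P$ and a budget $\varepsilon\ge0$, set
$$e_G(P)=\frac1W\sum_{ij\in E}w_{ij}\{\mathbb P(Z_i\ne Z_j)-|p_i-p_j|\},\qquad \Lambda(P)=\frac1{s^2}\max_{a\in[-1,1]^n}\operatorname{Var}(T_a),$$
$$K(\varepsilon)=\min\{\Lambda(P):e_G(P)\le\varepsilon\}.$$

Let $\gamma_{ij}=\min\{p_i,p_j\}(1-\max\{p_i,p_j\})$. When $p_i\le p_j$, the marginals give
$$\mathbb P(Z_i\ne Z_j)-|p_i-p_j|=2\mathbb P(Z_i=1,Z_j=0)=2\{\gamma_{ij}-\operatorname{Cov}(Z_i,Z_j)\}.\tag{1}$$
Zero excess therefore means that $Z_i\le Z_j$ almost surely on every edge with $p_i\le p_j$. Thresholding a single uniform variable achieves this, so every budget is feasible.

## 3 What determines the frontier at every budget

In Sections 3.1 and 3.2 we take $\mathbf p\in(0,1)^n$. Put $\eta_i=\log\{p_i/(1-p_i)\}$ and $\ell_{ij}=\frac12|\eta_i-\eta_j|$, so that $\gamma_{ij}=\sigma_i\sigma_je^{-\ell_{ij}}$.

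### 3.1 A score for the whole frontier on a cycle

Spending excess on an edge weakens the correlation across it. We record the amount spent as added length.

**Definition 2** (Budgeted score). The *allocations* of budget $\varepsilon$ form the set
$$\mathcal A(\varepsilon)=\Big\{t\in[0,\infty)^E:\ \frac2W\sum_{ij\in E}w_{ij}\gamma_{ij}t_{ij}\le\varepsilon\Big\}.$$
Let $d_t$ be the shortest-path distance for the edge lengths $\ell_{ij}+t_{ij}$. With $e^{-\infty}=0$, define
$$\Psi(t)=\frac1{s^2}\sum_{i,j\in V}\sigma_i\sigma_je^{-d_t(i,j)},\qquad \Psi^*(\varepsilon)=\min_{t\in\mathcal A(\varepsilon)}\Psi(t).$$

Each $e^{-d_t(i,j)}$ is a maximum, over paths, of exponentials of affine functions of $t$. Hence $\Psi^*(\varepsilon)$ is the value of a convex program with one variable per edge. At $\varepsilon=0$ it is the score of the source paper.

**Theorem 1** (The budgeted score determines the frontier on a cycle). *On a cycle with arbitrary positive weights, for every $\mathbf p\in(0,1)^n$ and every $\varepsilon\ge0$,*
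$$\tfrac14\,\Psi^*(\varepsilon)\ \le\ K(\varepsilon)\ \le\ \tfrac76\,\Psi^*(\varepsilon).$$

The budget is the same in all three terms, and every placement of the probabilities is covered. The ratio of the two constants falls from 80 to $14/3$. The linear programs in the source paper report ratios $K(0)/\Psi$ from 0.489 to 1.042, which limits how much further either constant can move. Appendix B.1 gives the proof.

### 3.2 The same score on an arbitrary graph

For an allocation $t$, fix a *net* $\mathcal N_t$, that is, a maximal set of vertices at pairwise $d_t$-distance greater than $1/4$. Its *growth* is
$$\Gamma(t)=\max_{u\in\mathcal N_t}\sum_{u'\in\mathcal N_t}e^{-d_t(u,u')/12}.$$

**Theorem 2** (Growth controls the error of the score). *For every weighted graph, every $\mathbf p\in(0,1)^n$ and every $\varepsilon\ge0$,*
$$\inf_{t\in\mathcal A(\varepsilon)}\frac{\Psi(t)}{5\,\Gamma(t)}\ \le\ K(\varepsilon)\ \le\ \inf_{t\in\mathcal A(\varepsilon)}4\,\Gamma(t)^2\,\Psi(t).$$

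In particular, $K(0)=\Theta(\Psi(0))$ whenever the number of net points in a ball is bounded by a fixed polynomial in its radius. This includes grids of fixed dimension whose lengths $\ell_{ij}$ are within a constant factor of one another.

On a subdivision of a graph with $k$ edges, a ball of radius $r$ meets each subdivided edge in at most three subpaths of length $O(r)$. There $\Gamma(t)=O(k)$ for every $t$, so $K(\varepsilon)=\Theta_k(\Psi^*(\varepsilon))$ for all probabilities and budgets.

### 3.3 Treewidth and the limit of computable scores

The log-odds score can fail on a tree. Join a centre of probability $1/2$ to $N$ neighbours of probability $3/4$. Attach to each neighbour a path of $N$ vertices of probability $1/2$. All distances are at most $2\log3$, so $\Psi(0)=\Theta(N^2)$.

Now give one independent fair coin to the centre and one to each path, and let each neighbour take the maximum of its two adjacent coins. This has zero excess and aggregate variances $O(N^3)$, so $K(0)=O(N)$. Since $\Gamma(0)\le2N+1$, the factor $\Gamma$ in the lower bound of Theorem 2 has the right order. Trees need a different score.

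A *hierarchy* is a rooted tree whose nodes $x$ carry sets $S_x$ that partition $V$, such that every edge of $G$ lies within the sets on one root-to-leaf path. Its *height* $h$ is the number of levels. Let $S_x^\uparrow$ and $S_x^\downarrow$ be the unions of the sets at the ancestors and at the descendants of $x$, both including $x$.

A *local system* $\mu$ assigns to each $x$ a distribution $\mu_x$ on $\{0,1\}^{S_x^\uparrow}$ that has the prescribed means and restricts to the distribution of its parent. It determines the law of every edge, and hence an excess. For $i\in S_x^\downarrow$ it also determines
$$M_x(i,z)=\mathbb E\big[(Z_i-p_i)\,\mathbb I\{Z_{S_x^\uparrow}=z\}\big],$$
computed at the node that contains $i$. The excess and the matrix $M_x$ are affine in $\mu$.

**Definition 3** (Separator score). Let $\Sigma(\varepsilon)$ be the minimum of $s^{-2}\sum_iy_i$, over $y\in\mathbb R^V$ and local systems of excess at most $\varepsilon$, subject to
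$$\begin{pmatrix}\operatorname{Diag}(y_i:i\in S_x^\downarrow)&M_x\\ M_x^\top&\operatorname{Diag}(\mu_x)\end{pmatrix}\succeq0\qquad\text{for every node }x.\tag{2}$$

**Theorem 3** (The separator score determines the frontier up to the height). *For every weighted graph, hierarchy of height $h$, probability vector and budget,*
$$\tfrac2\pi\,\Sigma(\varepsilon)\ \le\ K(\varepsilon)\ \le\ h\,\Sigma(\varepsilon).$$
*Suppose $G$ has treewidth at most $k$ and the data are rational. In time $n^{O(k)}$ times a polynomial in the input length, one can compute a number $\widehat K$ and a sampler for an implementation $P$ with*
$$e_G(P)\le\varepsilon,\qquad K(\varepsilon)\le\Lambda(P)\le\widehat K\le2(1+\log_2n)\,K(\varepsilon).$$

The factor does not depend on $k$, the weights or the probabilities. The next theorem rules out a similar guarantee on planar graphs unless P = NP.

**Theorem 4** (Planar graphs are hard). *For every fixed $0<c<1/3$, it is NP-hard to compute a number between $K(0)$ and $n^cK(0)$, even on unit-weight planar graphs.*

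**Corollary 5** (Dichotomy). *Assume P ≠ NP, and consider a minor-closed class of graphs. If its treewidth is bounded, the frontier can be approximated within $O(\log n)$ in polynomial time at every budget. Otherwise it cannot be approximated in polynomial time within $n^c$ for any $c<1/3$, even at budget zero.*

Appendices B.3 and B.4 give the proofs. Edges can only ask decisions to agree. The hardness comes from a planar gadget in which low aggregate variance forces two decisions to be almost mutually exclusive.

## 4 Implementations that attain the upper bounds

Each construction below has marginals $\mathbf p$ and excess at most $\varepsilon$. Appendix C proves this together with the displayed guarantees.

**Copy–reset with a budget.** On a cycle, take $t\in\mathcal A(\varepsilon)$ and let $L$ be the sum of the lengths $\ell+t$. If $L=0$, use one shared coin. Otherwise put $\tau_i=e^{-\ell_{i,i+1}-t_{i,i+1}}\sigma_{i+1}/\sigma_i$ and draw independent maps $F_i$ of $\{0,1\}$. The map $F_i$ is the identity with probability $\tau_i$, the constant 1 with probability $p_{i+1}-\tau_ip_i$, and the constant 0 otherwise.

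Condition on some map being constant, and let $Z$ be the unique solution of $Z_{i+1}=F_i(Z_i)$ around the cycle. At $t=0$ this is the construction of the source paper. With $d=d_t(i,j)$,
$$e^{-d}\le\operatorname{Corr}(Z_i,Z_j)\le e^{-d}+\frac{2(\cosh d-1)}{e^L-1}.\tag{3}$$

**Exponential clocks.** On any graph, take $t\in\mathcal A(\varepsilon)$. Let $f_i$ be the probability vector on $\mathcal N_t$ with $f_i(u)\propto e^{-d_t(i,u)/6}$. Draw independent unit exponentials $X_u^0,X_u^1$ for $u\in\mathcal N_t$, and set
$$\theta_i=\log\frac{\min_uX^1_u/f_i(u)}{\min_uX^0_u/f_i(u)},\qquad Z_i=\mathbb I\{\theta_i\le\eta_i\}.$$
Then
$$s^2\Lambda(P)\le2\sum_{u\in\mathcal N_t}\Big(\sum_i\sigma_i\sqrt{f_i(u)}\Big)^2.\tag{4}$$

**Top-down sampling.** Take $(\mu,y)$ feasible in Definition 3. Starting at the root, draw the decisions in $S_x$ from $\mu_x$ conditioned on the decisions at the strict ancestors of $x$, with fresh randomness at each node. For every $a\in\mathbb R^n$,
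$$\operatorname{Var}(T_a)\le h\sum_iy_ia_i^2.\tag{5}$$

## 5 Related work

The model, the zero-budget score, the block-sign bound and the copy–reset idea are due to Anonymous (2026). Our Lemma 7 sharpens the path argument of that paper and extends it to positive excess. Thiyageswaran et al. (2026) optimize and round covariance matrices for a related trade-off in experimental design. Hutchcroft et al. (2026) and Peretz & Kraizberg (2026) relate coordination by local protocols to graph geometry. They restrict the range of dependence, whereas the frontier ranges over all joint distributions.

Several of our tools are established. Shared exponential clocks are a standard coupling (Angel & Spinka, 2019), and the weights $f_i$ are those of the exponential mechanism (McSherry & Talwar, 2007). Local systems and top-down sampling come from work on sparsest cut (Chlamtáč et al., 2010; Gupta et al., 2013). We add the constraint (2) and the variance analysis. The reduction uses the planar crossover of McColl (1981) and a standard three-wise independent sample space (Alon et al., 1986).

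## 6 Conclusion

Allowed disagreement acts as added log-odds length, and this determines the whole frontier on a cycle up to small constants. The description persists on graphs of controlled growth. Separators give another description at bounded treewidth, and among minor-closed classes this is as far as an efficient logarithmic characterization can go unless P = NP. We do not know whether the logarithm in Theorem 3 is necessary. We do not claim that the constants in Theorem 1 or the exponent in Theorem 4 are optimal, and we do not treat fixed capacities.

## GUIDE TO THE APPENDIX

| Main text | Statement | Appendix |
|---|---|---|
| Section 3 | lower-bound tools | A |
| Section 3.1 | Theorem 1 | B.1 |
| Section 3.2 | Theorem 2 | B.2 |
| Section 3.3 | Theorem 3 | B.3 |
| Section 3.3 | Theorem 4 and Corollary 5 | B.4 |
| Section 4 | marginals, excess and (3)–(5) | C |

## A TWO FACTS ABOUT EVERY IMPLEMENTATION

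**Lemma 6** (Block signs; Anonymous, 2026). *For any family $\mathcal B$ of disjoint vertex sets,*
$$\sum_{B\in\mathcal B}\operatorname{Var}\Big(\sum_{i\in B}Z_i\Big)\le s^2\Lambda(P).$$

*Proof.* Let $a$ equal an independent fair sign on each set and zero elsewhere. The left side is the average of $\operatorname{Var}(T_a)$. □

For $\mathbf p\in(0,1)^n$, the allocation *induced* by $P$ is
$$t_{ij}=\frac{\mathbb P(Z_i\ne Z_j)-|p_i-p_j|}{2\gamma_{ij}}.$$
It lies in $\mathcal A(\varepsilon)$ whenever $e_G(P)\le\varepsilon$.

**Lemma 7** (Forced covariance at any excess). *If $P$ induces $t$ and $D=d_t(i,j)<\infty$, then $\operatorname{Cov}(Z_i,Z_j)\ge\sigma_i\sigma_j(2-e^D)$.*

*Proof.* Follow a shortest path from $i$ to $j$ and define a curve of log odds on $[0,D]$. On the edge $kl$, stay at $\eta_k$ for time $t_{kl}$, then move to $\eta_l$ at speed 2, which takes time $\ell_{kl}$. Let $v(x)$ be the Bernoulli variance at time $x$.

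Since $dp/d\eta=v$, the integral of $2v(x)$ over this edge is $2v_kt_{kl}+|p_k-p_l|$. This is at least $\mathbb P(Z_k\ne Z_l)$, because $\gamma_{kl}\le v_k$.

Since $|d\log v/d\eta|\le1$, the function $\log v(x)$ is 2-Lipschitz. Hence $v(x)\le\min\{v_ie^{2x},v_je^{2(D-x)}\}$. The two exponentials meet in $[0,D]$ at height $\sigma_i\sigma_je^D$. A union bound along the path gives
$$\mathbb P(Z_i\ne Z_j)\le\int_0^D2v(x)\,dx\le2\sigma_i\sigma_je^D-v_i-v_j.$$
Finally,
$$2\operatorname{Cov}(Z_i,Z_j)=v_i+v_j-\operatorname{Var}(Z_i-Z_j)\ge v_i+v_j-\mathbb P(Z_i\ne Z_j),$$
and $v_i+v_j\ge2\sigma_i\sigma_j$. □

## B PROOFS FOR SECTION 3

### B.1 Proof of Theorem 1

Given $t$, place the vertices on a circle of circumference $L$ so that $d=d_t$ is the circular distance. Let $I,J$ be independent vertices with $\mathbb P(I=i)=\mathbb P(J=i)\propto\sigma_i$. A uniformly random half-circle separates $i$ from $j$ with probability $2d(i,j)/L$. Any fixed half-circle separates $I$ from $J$ with probability at most $1/2$. Hence
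$$\mathbb E\,d(I,J)\le L/4.\tag{6}$$

#### B.1.1 Lower bound

**Lemma 8** (Kernel comparison). *For $0<b\le1$, put*
$$\phi(x)=(1-|x|/b)_+(2-e^{|x|}),\qquad c(b)=\int_0^b\phi(x)\,dx=1+b-\frac{e^b-1}b.$$
*Then $\phi(x)-c(b)e^{-|x|}$ has a nonnegative Fourier transform.*

*Proof.* The transform of $e^{-|x|}$ is $2/(1+\xi^2)$. It therefore suffices to show that
$$F(\xi)=(1+\xi^2)\int_0^b\phi(x)\cos\xi x\,dx$$
is minimized at zero. Two integrations by parts give
$$F(\xi)=\phi'(b-)\cos\xi b-\phi'(0+)+\int_0^b(\phi-\phi'')\cos\xi x\,dx.$$
Here $\phi'(b-)=(e^b-2)/b$ and $\phi-\phi''=-\frac2b(e^x+x-b)$. Thus
$$b\{F(\xi)-F(0)\}=2\int_0^b(e^x+x-b)(1-\cos\xi x)\,dx-(e^b-2)(1-\cos\xi b).$$
We have $e^x+x-b\ge2x$. Also $e^b-2\le\frac34b^2$, since $e^b-2-\frac34b^2$ is increasing and negative at $b=1$. With $\omega=|\xi|b$, it remains to prove
$$4\int_0^1u(1-\cos\omega u)\,du-\tfrac34(1-\cos\omega)\ge0.\tag{7}$$

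If $\omega\le2\pi$, concavity of the sine on $[0,\pi]$ gives $1-\cos\omega u\ge u^2(1-\cos\omega)$. The first term of (7) is then at least $1-\cos\omega$.

If $\omega>2\pi$, the first term equals $2-4\omega^{-1}\sin\omega+4\omega^{-2}(1-\cos\omega)$, which is at least $2-\frac34|\sin\omega|$. The left side of (7) is then at least $\frac54-\frac34\sqrt2>0$. □

Let $e_G(P)\le\varepsilon$ and let $P$ induce $t$. We show that $\Lambda(P)\ge\Psi(t)/4$.

*Short circles.* Suppose $L\le2\log2$. Then $d\le\log2$, and concavity gives $2-e^d\ge1-d/\log2$. Lemma 7 and (6) yield
$$s^2\Lambda(P)\ge\operatorname{Var}\Big(\sum_iZ_i\Big)\ge\tfrac12\Big(\sum_i\sigma_i\Big)^2\ge\tfrac12s^2\Psi(t).$$

*Long circles.* Suppose $L>2\log2$. If $2<L<3\log2$, take $m=2$ and $b=1$. Otherwise take $m=\lceil L\rceil$ and $b=L/m\in[\log2,1]$. In both cases $m\ge2$ and $mb\le L$, and
$$\frac{mb}L\,c(b)\ge\frac14.\tag{8}$$
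Indeed, $c$ is concave, with $c(\log2)>0.2504$ and $c(1)=3-e>0.281$. In the first case the left side exceeds $2c(1)/(3\log2)>0.27$.

Rotate $m$ disjoint half-open arcs of length $b$ by a common uniform angle. Since $b\le L/2$, two vertices at distance $d$ share an arc with probability $(mb/L)(1-d/b)_+$. Averaging Lemma 6 and applying Lemma 7 gives
$$s^2\Lambda(P)\ge\frac{mb}L\sum_{i,j}\sigma_i\sigma_j\,\phi(d(i,j)).$$

By Lemma 8, the $L$-periodization of $\phi(x)-c(b)e^{-|x|}$ is continuous with nonnegative Fourier coefficients. It is therefore a positive semidefinite kernel on the circle. The periodization of $\phi$ is $\phi(d)$, and that of $e^{-|x|}$ is at least $e^{-d}$. Since $\sigma_i\ge0$, the last sum is at least $c(b)s^2\Psi(t)$. Now apply (8). □

#### B.1.2 Upper bound

Use copy–reset with a minimizing allocation $t$. If $L=0$, then $\Lambda=n=\Psi(t)$. Otherwise (3) makes every covariance nonnegative, so $a=\mathbf 1$ attains $\Lambda$.

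Jensen's inequality and (6) give $\mathbb Ee^{-d(I,J)}\ge e^{-L/4}$. Convexity of $\cosh$ on $[0,L/2]$ and (6) give $\mathbb E\,2(\cosh d(I,J)-1)\le\cosh(L/2)-1$. With $y=e^{-L/4}$, (3) yields
$$\frac{\Lambda(P)}{\Psi(t)}\le1+e^{L/4}\,\frac{\cosh(L/2)-1}{e^L-1}=1+\frac{y(1-y^2)}{2(1+y^2)}\le\frac76.$$
The last step is $3y^3+y^2-3y+1\ge0$. This polynomial is convex for $y\ge0$, and its tangent at $1/2$ is $y/4$. □

### B.2 Proof of Theorem 2

Fix $t$ and assign each vertex to a net point within distance $1/4$. The resulting cells have diameter at most $1/2$. Let $\alpha_u$ be the sum of $\sigma_i$ over the cell of $u$, and put $R=\sum_u\alpha_u^2$. The symmetric nonnegative matrix $Q_{uu'}=e^{-d_t(u,u')/12}$ has row sums at most $\Gamma=\Gamma(t)$, so its operator norm is at most $\Gamma$.

Keeping only pairs within cells bounds $\Psi$ from below. Moving vertices to their net points bounds it from above. This gives
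$$e^{-1/2}R\le s^2\Psi(t)\le e^{1/2}\alpha^\top Q\alpha\le e^{1/2}\Gamma R.$$

For the lower bound, let $P$ meet the budget and induce $t$. Lemmas 6 and 7, applied to the cells, give $s^2\Lambda(P)\ge(2-e^{1/2})R$. Since $2e^{-1/2}-1>1/5$, we obtain $\Lambda(P)\ge\Psi(t)/(5\Gamma)$.

For the upper bound, use exponential clocks with any $t\in\mathcal A(\varepsilon)$. The normalizing sum of $f_i$ is at least $e^{-1/24}$. For $i$ in the cell of $u'$, the triangle inequality then gives $\sqrt{f_i(u)}\le e^{1/24}Q_{uu'}$. By (4),
$$s^2\Lambda(P)\le2e^{1/12}\|Q\alpha\|_2^2\le2e^{7/12}\Gamma^2s^2\Psi(t)\le4\Gamma^2s^2\Psi(t).\qquad\square$$

### B.3 Proof of Theorem 3

The columns of $M_x$ with $\mu_x(z)=0$ vanish. By the Schur complement, (2) is therefore equivalent to
$$N_x:=\sum_{z:\,\mu_x(z)>0}\frac{M_x(\cdot,z)M_x(\cdot,z)^\top}{\mu_x(z)}\preceq\operatorname{Diag}(y_i:i\in S_x^\downarrow).\tag{9}$$
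For $i\in S_x$, the diagonal entry of $N_x$ is $v_i$. Thus $y_i\ge v_i$ and $\Sigma(\varepsilon)\ge1$.

**The two bounds.** The upper bound follows from (5). For the lower bound we use the theorem of Nesterov (1998): for every $C\succeq0$,
$$\max\{\operatorname{tr}(CX):X\succeq0,\ \operatorname{diag}X=\mathbf 1\}\le\frac\pi2\max_{a\in\{-1,1\}^n}a^\top Ca.$$
By semidefinite duality, the left side equals $\min\{\sum_iy_i:C\preceq\operatorname{Diag}(y)\}$.

Apply this to $C=\operatorname{Cov}(Z)$ for an optimal implementation. It gives $y$ with $C\preceq\operatorname{Diag}(y)$ and $\sum_iy_i\le\frac\pi2s^2K(\varepsilon)$. The marginals of this implementation form a local system within budget. For that system,
$$N_x=\operatorname{Cov}\big(\mathbb E[Z_{S_x^\downarrow}\mid Z_{S_x^\uparrow}]\big)\preceq\operatorname{Cov}(Z_{S_x^\downarrow}).$$
So (9) holds, and $\Sigma(\varepsilon)\le\frac\pi2K(\varepsilon)$.

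**Computation.** A graph of treewidth at most $k$ has a set of at most $k+1$ vertices whose deletion leaves components of at most half its size (Robertson & Seymour, 1986a). Find such a set by exhaustive search, make it the root, and recurse on the components. This gives $h\le1+\log_2n$ and $|S_x^\uparrow|\le(k+1)h$, so the program has size $n^{O(k)}$.

The local systems within budget form a nonempty rational polytope $\Pi$. Linear programming finds its affine hull and a relative interior point. Since $\operatorname{tr}N_x\le n$, the vector $y=n\mathbf 1$ is always feasible, and we may impose $y_i\le n^2$. The feasible set is then bounded and contains $\Pi\times[n,n^2]^n$, and (2) gives a separation oracle.

Working in the affine hull, the ellipsoid method (Grötschel et al., 1988) finds a feasible rational point of value $\widehat\Sigma\le\Sigma(\varepsilon)+\frac14\le\frac54\Sigma(\varepsilon)$ in the stated time. Use top-down sampling, put $\widehat K=h\widehat\Sigma$, and note that $5\pi/8<2$. □

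### B.4 Proof of Theorem 4 and Corollary 5

Here a vertex and its decision share one symbol. We first encode satisfiability with an auxiliary kind of edge, and then simulate that edge through stability.

#### B.4.1 Planar systems with exclusions

A *system* is a planar graph with rational vertex probabilities and two kinds of edges: *implications* $x\to y$, which have $p_x\le p_y$, and *exclusions*. A distribution is *admissible* if it has these marginals and $x\le y$ almost surely on every implication. The *violation* of an exclusion $xy$ is $\mathbb P(x=y=1)$.

**Lemma 9.** *From a 3-CNF formula with three distinct variables per clause, one can construct in polynomial time a system, with $m$ vertices and edges in total, such that:*

1. *if the formula is satisfiable, some admissible distribution has all violations zero;*
2. *otherwise, every admissible distribution has a violation of at least $1/(8m^2)$.*

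*Proof.* **The circuit.** Put the $k$ variables in a row and fan each out into one wire per occurrence. Sort the wires into clause order by swapping adjacent wires that carry different variables.

A swap is the planar circuit $(a,b)\mapsto(a,a\oplus b,b)\mapsto(b,a)$, which uses three XORs. Each XOR is the planar circuit
$$\mathrm{NAND}\big(\mathrm{NAND}(a,c),\mathrm{NAND}(c,b)\big),\qquad c=\mathrm{NAND}(a,b)$$
(McColl, 1981). Write each NAND as an AND followed by a NOT. Then compute each clause by a tree of AND and NOT gates.

The circuit is planar, the clause outputs lie on the outer face, and every gate computes a function of at most three variables.

**The system.** Take a vertex for each variable and each gate, with the following edges.

- A gate $z=\neg x$ gets the exclusion $xz$.
- A gate $z=x\wedge y$ gets the implications $z\to x$ and $z\to y$. It also gets a new vertex $z'$, representing $x\wedge\neg y$, with the implication $z'\to x$ and the exclusion $z'y$. Drawing $z'$ between the two input wires preserves planarity.

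Give every vertex its probability under uniform independent variables. Finally, put $\nu=\lceil\log_2k\rceil$. Add a vertex $o$ in the outer face, with $p_o=2^{-\nu-1}\ge1/(4k)$ and an implication to every clause output.

**Satisfiable formulas.** Let $x^*$ be a satisfying assignment, and choose distinct $c_1,\dots,c_k\in\mathbb F_2^\nu$. For uniform $(\omega_0,\omega)\in\mathbb F_2^{1+\nu}$, set variable $j$ to $x_j^*+\omega_0+\langle\omega,c_j\rangle$. Any three of the vectors $(1,c_j)$ are linearly independent, so any three variables are uniform and independent.

Evaluating the circuit therefore gives the prescribed marginals and no violation. Set $o=1$ exactly when $(\omega_0,\omega)=0$. On this event the variables equal $x^*$, so every clause output is 1.

**Unsatisfiable formulas.** Take an admissible distribution whose largest violation is $q$. At a NOT gate $p_x+p_z=1$, so $\mathbb P(z=x)=2\mathbb P(z=x=1)\le2q$. At an AND gate we have $z\le xy$, $z'\le x$ and $p_z+p_{z'}=p_x$, so
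$$\mathbb P(z\ne xy)=p_{z'}-\mathbb E[x(1-y)]\le p_{z'}-\mathbb E[z'(1-y)]=\mathbb E[z'y]\le q.$$
When $o=1$, all clause outputs are 1, so some gate is evaluated incorrectly. Hence $1/(4m)\le p_o\le2mq$. □

#### B.4.2 Enforcing an exclusion through stability

Keep each implication as an ordinary edge. Let $M$ be a positive integer and $N=M^2$. Replace each exclusion $xy$ by the following vertices, for $1\le i,j\le N$. A vertex of multiplicity $r$ carries a pendant path of $r-1$ further vertices with the same probability. At zero excess these all copy its decision.

| Vertex | Probability | Multiplicity | Joined to |
|---|---|---|---|
| $g_i$ | $1/2$ | $M^3$ | $g'_i$ |
| $h_{ij}$ | $1/2$ | $M^2$ | $h'_{ij}$ |
| $u_{ij}$ | $1/2$ | $M$ | $g'_i,\ h'_{ij}$ |
| $g'_i$ | $p_x/2$ | 1 | $x,\ g_i,\ u_{i1},\dots,u_{iN}$ |
| $h'_{ij}$ | $p_y/2$ | 1 | $y,\ h_{ij},\ u_{ij}$ |

Apart from pendant paths, the gadget is a series–parallel network between $x$ and $y$. The resulting graph is therefore planar, and it has $n\le6mM^6$ vertices. By (1), zero excess on the listed edges says that each primed decision is at most each of its neighbours.

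**Satisfiable formulas.** Draw the original vertices from Lemma 9(1), and let all $g_i$ and $h_{ij}$ be independent fair coins. Set
$$g'_i=xg_i,\qquad h'_{ij}=yh_{ij},\qquad u_{ij}=xg_i+(1-x)h_{ij}.$$
The marginals are correct. The excess is zero because $xy=0$.

Fix $a\in[-1,1]^n$. In one gadget, counting multiplicities, the contributions to $T_a$ have the following standard deviations.

- The primed vertices contribute at most $(N+N^2)/2\le M^4$.
- The $g_i$ contribute at most $\sqrt N M^3/2=M^4/2$, by independence.
- The $h_{ij}$ contribute at most $NM^2/2=M^4/2$, by independence.
- The $u_{ij}$ contribute at most $M^4/2$. Given $x$, the contributions of the $N$ rows $i$ are independent, centred and bounded by $NM/2$.

The original vertices contribute at most $m$. By the triangle inequality,
$$s^2K(0)\le(4mM^4)^2.\tag{10}$$

**Unsatisfiable formulas.** Let $P$ have zero excess, and put $\Delta=\sqrt{s^2\Lambda(P)}/M^5$. Fix a gadget and let $q=\mathbb P(x=y=1)$. We show that $q\le18\Delta$.

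Let $\bar g$ and $\bar u$ be the averages of all $g_i$ and of all $u_{ij}$. With multiplicities, each family has $M^5$ vertices, so both averages have variance at most $\Delta^2$. Let $\bar h_i$ be the average of $h_{ij}$ over $j$. Lemma 6, applied to the $N$ rows of $M^4$ vertices, gives $N^{-1}\sum_i\operatorname{Var}(\bar h_i)\le\Delta^2$.

Choose $i,j$ uniformly and independently of everything else, and drop the subscripts. Let $F=F(x,y)$ and $H=H(x,y,g)$ take values in $[0,1]$. Averaging over the indices and using Cauchy–Schwarz gives
$$|\mathbb E[F(g-\tfrac12)]|\le\Delta,\qquad|\mathbb E[F(u-\tfrac12)]|\le\Delta,\qquad|\mathbb E[H(h-\tfrac12)]|\le\Delta.\tag{11}$$
In particular, the nonnegative variables $xg-g'$ and $yh-h'$ have means at most $\Delta$. Next,
$$xyu\ \ge\ xy\{g+(1-g)h\}-(xg-g')-(yh-h').$$
If $xy=0$, the right side is nonpositive. If $xy=1$, it equals $g'+h'-gh\le g'+h'-g'h'\le u$. Taking expectations and using (11),
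$$\frac q2+\Delta\ \ge\ \mathbb E[xyg]+\frac12\mathbb E[xy(1-g)]-3\Delta\ =\ \frac q2+\frac12\mathbb E[xyg]-3\Delta\ \ge\ \frac{3q}4-\frac72\Delta.$$
Thus $q\le18\Delta$. The restriction of $P$ to the original vertices is admissible, so Lemma 9(2) gives $\Delta\ge1/(144m^2)$. Therefore
$$s^2K(0)\ge M^{10}/(144m^2)^2.\tag{12}$$

**The gap.** The bounds (12) and (10) differ by the factor $M^2/(576^2m^6)$. Given $c<1/3$, take $M=m^C$, where the integer $C$ satisfies $2C-6>c(6C+1)$. Then $n\le6m^{6C+1}$, and the factor exceeds $n^c$ for all large $m$. An $n^c$-approximation would decide satisfiability. This proves Theorem 4. □

Graphs that exclude a fixed planar minor have bounded treewidth (Robertson & Seymour, 1986b). A minor-closed class of unbounded treewidth therefore contains every planar graph. Corollary 5 now follows from Theorems 3 and 4. □

## C PROOFS FOR SECTION 4

### C.1 Copy–reset with a budget

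The probabilities defining $F_i$ are nonnegative because
$$\tau_i\le\frac{\gamma_{i,i+1}}{v_i}=\min\Big\{\frac{p_{i+1}}{p_i},\frac{1-p_{i+1}}{1-p_i}\Big\}.$$
Before conditioning, $F_i$ sends an independent Bernoulli($p_i$) input to a Bernoulli($p_{i+1}$) output. Along an arc of length $D$ from $i$ to $j$, the composed map is the identity with probability $\tau=e^{-D}\sigma_j/\sigma_i$ and is otherwise constant. It is thus the constant 1 with probability $p_j-\tau p_i$.

For the full loop at $i$, that probability is $(1-e^{-L})p_i$. The conditioning event has probability $1-e^{-L}$, and on it the loop is constant with value $Z_i$. Hence $\mathbb EZ_i=p_i$.

For $i\ne j$, put $A=e^{-d}$ and $B=e^{-(L-d)}$. Label the vertices so that the arc from $i$ to $j$ is the shorter one. The two arcs are independently the identity with probabilities $\tau=A\sigma_j/\sigma_i$ and $\tau'=B\sigma_i/\sigma_j$. We have $Z_i=Z_j=1$ exactly when each arc is the identity or the constant 1, and they are not both the identity. So
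$$(1-AB)\,\mathbb E[Z_iZ_j]=\{p_j+\tau(1-p_i)\}\{p_i+\tau'(1-p_j)\}-AB.$$
Let $r=e^{-|\eta_i-\eta_j|/2}$, so that $p_i+p_j-2p_ip_j=\sigma_i\sigma_j(r+1/r)$. Expanding, as in the source paper's computation for $t=0$, gives
$$\operatorname{Corr}(Z_i,Z_j)=\frac{A+B-AB(r+1/r)}{1-AB}=A+\frac{B(1-A/r)(1-Ar)}{1-AB}.$$
The last term is nonnegative because $A\le r\le1$. Since $r+1/r\ge2$, it is at most
$$\frac{B(1-A)^2}{1-AB}=\frac{2(\cosh d-1)}{e^L-1}.$$
This proves (3), which is trivial for $i=j$.

On an edge, (3) gives $\operatorname{Cov}(Z_i,Z_j)\ge\gamma_{ij}e^{-t_{ij}}$. By (1), its excess is at most $2\gamma_{ij}t_{ij}$. Hence $e_G(P)\le\varepsilon$. □

### C.2 Exponential clocks

**Marginals.** The two minima in $\theta_i$ are independent unit exponentials. Thus $\theta_i$ is standard logistic, and $\mathbb EZ_i=p_i$.

**Excess.** Fix an edge with $p_i\le p_j$, and write $\ell,t,\gamma$ for its parameters. By (1), it suffices to show that $\mathbb P(Z_i=1,Z_j=0)\le\gamma t$.

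Increasing functions of independent real variables are nonnegatively correlated (Harris, 1960). Both decisions increase in every $X_u^0$ and every $-X_u^1$. So $\mathbb P(Z_i=1,Z_j=0)\le\gamma$, which settles the case $t\ge1$.

Let $t<1$. By the triangle inequality, $f_i$ and $f_j$ agree entrywise within a factor $e^{(\ell+t)/3}$. Hence $|\theta_i-\theta_j|\le2(\ell+t)/3$. The event $\{Z_i=1,Z_j=0\}$ therefore forces
$$\eta_i-\lambda<\theta_i\le\eta_i,\qquad\lambda=2(\ell+t)/3-2\ell.$$
This is impossible if $\lambda\le0$. Otherwise, the logistic density at $\eta_i-x$ is at most $v_ie^x$ for $x\ge0$, and $v_i\le\gamma e^{2\ell}$. The probability is then at most
$$v_i(e^\lambda-1)\le\gamma\big(e^{2(\ell+t)/3}-e^{2\ell}\big)\le\gamma\big(e^{2t/3}-1\big)\le\gamma t.$$
The middle expression decreases in $\ell\ge0$ because $e^{2t/3}<3$. The last step uses convexity and $e^{2/3}<2$.

**Variance.** Fix $i$. Give net point $u$ two clocks, labelled 1 and 0, that ring at times
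$$\frac{X_u^1}{p_if_i(u)}\qquad\text{and}\qquad\frac{X_u^0}{(1-p_i)f_i(u)}.$$
Its first ring is exponential with rate $f_i(u)$ and carries an independent Bernoulli($p_i$) label. The decision $Z_i$ is the label of the first ring overall.

Let $Z^{(u)}$ result from resampling $(X_u^0,X_u^1)$. The decision at $i$ can change only if $u$ rings first before or after resampling. This event depends only on the first-ring times and has probability at most $2f_i(u)$. Given those times, on this event the old and new decisions are two independent labels. Hence
$$\mathbb E(Z_i-Z_i^{(u)})^2\le4v_if_i(u).$$

The Efron–Stein inequality (Steele, 1986) bounds the variance of a function of independent inputs by half the sum of its mean squared changes when each input is resampled. With the triangle inequality in $L^2$, for $a\in[-1,1]^n$,
$$\operatorname{Var}(T_a)\le\frac12\sum_u\Big(\sum_i2\sigma_i\sqrt{f_i(u)}\Big)^2.$$
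This is (4). □

### C.3 Top-down sampling

By induction from the root, $Z_{S_x^\uparrow}$ has law $\mu_x$. The marginals and the excess are therefore those of $\mu$.

Let $\mathcal F_l$ be generated by the decisions in the first $l$ levels, with $\mathcal F_0$ trivial. For a node $x$ at level $l$, put
$$Y_x=\mathbb E\Big[\sum_{i\in S_x^\downarrow}a_i(Z_i-p_i)\ \Big|\ \mathcal F_l\Big].$$
The draws below $x$ use $\mathcal F_l$ only through $z=Z_{S_x^\uparrow}$. Hence $Y_x=\sum_{i\in S_x^\downarrow}a_iM_x(i,z)/\mu_x(z)$, and (9) gives
$$\mathbb EY_x^2\le\sum_{i\in S_x^\downarrow}y_ia_i^2.$$

The martingale increment at level $l$ is
$$\mathbb E[T_a\mid\mathcal F_l]-\mathbb E[T_a\mid\mathcal F_{l-1}]=\sum_{x\text{ at level }l}\big(Y_x-\mathbb E[Y_x\mid\mathcal F_{l-1}]\big).$$
Given $\mathcal F_{l-1}$, its summands are independent and centred. The sets $S_x^\downarrow$ at one level are disjoint, and $y\ge0$. The increment therefore has variance at most $\sum_x\mathbb EY_x^2\le\sum_iy_ia_i^2$. Summing over the $h$ orthogonal increments proves (5). □
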